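# Exact rate exponents for sign-invariant convex wavelet penalties with irregularly spaced data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized least squares on a wavelet basis is a standard tool for denoising irregularly spaced data. It is usually justified by assuming that the design density is bounded below. We determine, up to logarithmic factors, the best risk that a convex penalty ignoring the signs of the coefficients can guarantee uniformly over such densities. The penalty may be nonseparable, may depend on the design and may use any number of resolution levels. We consider Gaussian noise, mean squared error at the design points, and Besov balls $\mathcal B^s_{p,q}$ with $p\le2$ and $s>1/p$. The best exponent is $\min\{2s/(2s+1),\,4\alpha/(4\alpha+1)\}$, where $\alpha=s+1/2-1/p$. It falls short of the minimax exponent exactly when $s<2/p-1$, which requires $p<1$. For every $p\le 2$, a penalty of this kind with nearly parametric risk at the zero function can guarantee only the exponent of linear smoothers. Both facts follow from one trade-off curve, which is attained by a Lasso with capped column weights. We also find the curve for densities with no lower bound. Global SCAD and MCP minimizers escape these limits, but their usual algorithms, started at zero with the usual tuning, can be trapped by a single cluster of design points.

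**Keywords** Wavelets · Nonparametric regression · Irregular design · Convex penalties · Lower bounds

## 1 Introduction

Consider the regression model

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $x_i$ are i.i.d. with density $h$ on $[0,1]$ and the $\varepsilon_i$ are i.i.d. $\mathcal N(0,1)$, independent of the design. The quality of an estimate is measured by

$$R_n(\hat f,f;h)=\mathbb E\Big\{\frac1n\sum_{i=1}^n\big(\hat f(x_i)-f(x_i)\big)^2\Big\}.$$

On a regular design, the minimax risk over a ball of $\mathcal B^s_{p,q}$ is of order $n^{-2s/(2s+1)}$. For $p<2$, linear smoothers only reach $n^{-2\alpha/(2\alpha+1)}$, with $\alpha=s+1/2-1/p$. Soft thresholding of wavelet coefficients reaches the minimax exponent (Donoho and Johnstone 1998). On such designs, convexity of the penalty therefore costs nothing in the exponent.

For irregular designs, Antoniadis and Fan (2001), Haris et al. (2018) and Amato et al. (2022) penalize the least squares fit of a wavelet expansion at the design points. Amato et al. normalize the columns of the wavelet matrix and assume a continuous density bounded below, that is, a design without holes. They state nearly minimax rates, and they prefer nonconvex penalties to the Lasso because of its bias. Two questions arise. Is the absence of holes enough to guarantee the rate? Does nonconvexity improve the rate, or would a better convex penalty do as well?

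We answer both questions for convex penalties that depend only on the absolute values of the coefficients. The obstacle turns out to be clusters of design points, such as nearly replicated measurements. Our lower bounds concern guarantees that are uniform in $h$, or else one fixed unbounded density. They do not contradict bounds whose constants depend on $\sup h$.

The closest earlier result is due to Zhang et al. (2017). Following Candès and Plan (2009), Foygel and Srebro (2011) and Dalalyan et al. (2017), they construct a matrix on which every coordinate-separable penalty has a local minimizer with prediction error at least of order $n^{-1/2}$. We borrow their idea of using many blocks of nearly collinear columns, and go further in three ways:

- Separability is dropped.
- The matrix is an ordinary wavelet matrix, of any size, sampled from a density that may be bounded below.
- The whole trade-off between risk under pure noise and worst-case Besov risk is found, with matching upper bounds.

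The role of the risk under pure noise was emphasized by Bellec (2018) for seminorm penalties. Other lower bounds treat the preconditioned Lasso (Kelner et al. 2021), the estimation error of the Lasso (Pathak and Ma 2024), or convex penalties under rotationally invariant designs (Celentano and Montanari 2022; Tan et al. 2026). Methods that adapt the basis to the design (Kohler 2003; Kerkyacharian and Picard 2004) lie outside the class studied here.

Section 2 sets out the framework. Section 3 contains the results on convex penalties, and Sect. 4 compares them with nonconvex ones. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Penalized wavelet regression

### 2.1 Wavelets and Besov balls

Let $\phi$ and $\psi$ be a continuous orthonormal scaling function and wavelet, supported in $[0,D]$ for an integer $D$. Suppose that $\psi$ has $r$ vanishing moments. The constant function and the periodized wavelets $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, form an orthonormal basis of $L^2[0,1]$. The constant and the levels below $j$ span the same space $V_j$ as the periodized $\phi_{jk}$.

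Throughout the paper,

$$0<p\le2,\qquad 0<q\le\infty,\qquad 1/p<s<r,\qquad \alpha=s+\tfrac12-\tfrac1p>\tfrac12 .$$

The ball $\mathcal B=\mathcal B^s_{p,q}(M)$ consists of the functions $f=\gamma_0+\sum\gamma_{jk}\psi_{jk}$ with

$$|\gamma_0|+\big\|\big(2^{j\alpha}\|\gamma_{j\cdot}\|_p\big)_{j\ge0}\big\|_q\le M .$$

The levels $j\ge J$ of such a series contribute at most $C2^{-J(\alpha-1/2)}$ in the uniform norm.

For fixed $b\in[0,1)$, let $\mathcal D_b$ be the set of continuous densities $h\ge b$. The case $b>0$ is the condition of no holes. Constants $c,C>0$ may depend on the wavelet and on fixed parameters such as $s,p,q,M,b$. They never depend on $n$, $h$, the convex penalty or the parameter $m$ below. All statements are for $n$ large enough.

### 2.2 Sign-invariant convex penalties

Let $\mathbf W$ be the $n\times K$ matrix, $K=2^J$, whose columns $\mathbf W_\ell$ are the constant and the wavelets of levels below $J$, evaluated at the design points. We study the fits $\mathbf W\hat{\boldsymbol\gamma}$, where

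$$\hat{\boldsymbol\gamma}\in\arg\min_{\boldsymbol\gamma}\Big\{\tfrac12\|\mathbf y-\mathbf W\boldsymbol\gamma\|^2+P(\boldsymbol\gamma)\Big\}.\tag{2.1}$$

Here $P:\mathbb R^K\to[0,\infty]$ is convex, $P(0)=0$, the minimum is attained for every $\mathbf y$, and

$$P(\pm\gamma_1,\dots,\pm\gamma_K)=P(\gamma_1,\dots,\gamma_K)\quad\text{for all choices of signs.}$$

Let $\mathcal P$ be the class of all such estimators, where $J$ and $P$ may depend measurably on the design. They may also be chosen with knowledge of $\mathcal B$.

The class contains the weighted Lasso, the elastic net, SLOPE, group and tree penalties built from Euclidean norms of coefficient blocks, and convex Besov penalties and constraints. It is closed under rescaling of the columns, and it allows any coefficients to be left unpenalized.

## 3 General design case

The results are expressed through the function

$$T(m)=\begin{cases}(n\,m^{-\theta})^{1/(2\alpha+1)},\quad \theta=\min(2\alpha,\,2/p-1),& \text{if } b>0,\\[2pt] n^{1/2}\,m^{-\theta},\quad \theta=\min(\alpha,\,s-1/2),& \text{if } b=0.\end{cases}$$

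It is nonincreasing, and its fixed point is

$$m_*=n^{1/\min(4\alpha+1,\,2s+1)}\ \ (b>0),\qquad m_*=n^{1/\min(2\alpha+2,\,2s+1)}\ \ (b=0).$$

We call *sparse zone* the range where $m_*>n^{1/(2s+1)}$. It is $s<2/p-1$ when $b>0$, and $p<1$ when $b=0$.

### 3.1 A lower bound

**Proposition 1** *For every integer $1\le m\le m_*/\log^3n$ there is a density $h\in\mathcal D_b$ such that, for every $\hat f\in\mathcal P$,*

$$R_n(\hat f,0;h)\le c\,\frac mn\quad\Longrightarrow\quad\sup_{f\in\mathcal B}R_n(\hat f,f;h)\ge c\,\frac{T(m)}{n\log^2n}.$$

The density is flat except for $m$ narrow clusters. An estimator with small risk at zero must leave the noise unfitted at most clusters. It must therefore penalize heavily the wavelets that cover them. A bump lying beside a cluster needs those same wavelets, although they cancel at the cluster itself. A sign-invariant penalty cannot see the cancellation.

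There are two difficulties. The penalty may couple all the coordinates, and for $K>n$ the bump can also be rebuilt from very fine wavelets. Both are handled by a resampling inequality, Lemma 1, which holds for any matrix.

### 3.2 A Lasso with capped weights

For $m\ge1$, leave the constant unpenalized and put

$$w_{jk}=\begin{cases}0,&2^j<m,\\ \min\big\{\|\mathbf W_{jk}\|,\ (n2^j/m)^{1/2}\big\},&2^j\ge m.\end{cases}$$

For $m=1$ this is column normalization, up to constants. For a fixed $\kappa$, choose

$$n^{1/(2\alpha-1)}\le K\le n^\kappa,\qquad\lambda=5\sqrt{\log(Kn^2)}.\tag{3.1}$$

**Proposition 2** *Let $1\le m\le m_*$, and let $\hat f$ be given by (2.1) and (3.1) with $P(\boldsymbol\gamma)=\lambda\sum w_{jk}|\gamma_{jk}|$. For every $h\in\mathcal D_b$,*

$$R_n(\hat f,0;h)\le C\,\frac{m\log n}{n},\qquad\sup_{f\in\mathcal B}R_n(\hat f,f;h)\le C\,\frac{T(m)\log^2n}{n}.$$

Thus $T$ is the exact trade-off up to logarithms. Taking $m=\lfloor m_*/\log^3n\rfloor$ in Proposition 1 and $m=m_*$ in Proposition 2 gives

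$$\frac{c\,m_*}{n\log^3n}\le\inf_{\hat f\in\mathcal P}\ \sup_{h\in\mathcal D_b}\ \sup_{f\in\mathcal B}R_n(\hat f,f;h)\le\frac{C\,m_*\log^2n}{n}.$$

Taking $m$ to be a power of $\log n$ gives the best exponent among estimators that remove pure noise almost completely. Table 1 collects the results.

**Table 1** Best exponent $e$ in a risk bound $n^{-e}$ valid uniformly over $\mathcal B$ and $\mathcal D_b$, up to logarithms

| Estimators | $b>0$ | $b=0$ |
|---|---|---|
| Unrestricted (see Sect. 4) | $\frac{2s}{2s+1}$ | $\frac{2s}{2s+1}$ |
| $\mathcal P$ | $\min\{\frac{2s}{2s+1},\frac{4\alpha}{4\alpha+1}\}$ | $\min\{\frac{2s}{2s+1},\frac{2\alpha+1}{2\alpha+2}\}$ |
| $\mathcal P$, with $\sup_hR_n(\hat f,0;h)\le(\log n)^{O(1)}/n$ | $\frac{2\alpha}{2\alpha+1}$ | $\frac12$ |

For $s=5/2$ and $p=1/2$, the five distinct exponents are $5/6$, $4/5$, $3/4$, $2/3$ and $1/2$.

**Remark 1** The trade-off also matters in the usual range $1\le p<2$. Suppose that a member of $\mathcal P$ has the minimax exponent, uniformly over $\mathcal D_b$, on some ball of smoothness $s'>s$. Its risk at zero then allows us to take $m$ polynomially smaller than $m_*$. Since $\theta>0$, Proposition 1 shows that it misses the minimax exponent on $\mathcal B$. The adaptivity of universal soft thresholding thus has no counterpart in $\mathcal P$ that is uniform over $\mathcal D_b$.

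### 3.3 Data-driven tuning and a fixed density

In practice the penalty is selected from a grid, for instance by cross-validation or BIC. In the sparse zone, even an oracle selection from a polynomial number of penalties leaves the exponent unchanged.

**Proposition 3** *Consider the sparse zone and fix $\kappa>0$. There is $h\in\mathcal D_b$ such that, for any $\hat f_1,\dots,\hat f_L\in\mathcal P$ with $L\le n^\kappa$,*

$$\sup_{f\in\mathcal B}\ \mathbb E\min_{l\le L}\frac1n\sum_{i=1}^n\big(\hat f_l(x_i)-f(x_i)\big)^2\ge\frac{c\,m_*}{n(\log n)^{3+2/p}}.$$

The densities used so far depend on $n$. This is unnecessary if the density may be unbounded near one point.

**Proposition 4** *Let $0<b<1$. There is a density $h\ge b$, continuous on $(0,1]$ and depending only on $b$ and the wavelet, such that every $\hat f\in\mathcal P$ satisfies*

$$\sup_{f\in\mathcal B}R_n(\hat f,f;h)\ge c\,n^{-4\alpha/(4\alpha+1)}(\log n)^{-4}.$$

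*For the same $h$, the maximal risk over the functions $A\mathbf 1_I$, with $0\le A\le1$ and $I$ an interval, is at least $c\,n^{-2/3}(\log n)^{-4}$.*

The last family has only three parameters, yet $2/3$ is the minimax exponent of a whole ball of functions of bounded variation.

## 4 Nonconvex penalties

We now discard the zero columns of $\mathbf W$ and normalize the others to unit length. As in Amato et al. (2022), consider the objective

$$\tfrac12\|\mathbf y-\mathbf W\boldsymbol\gamma\|^2+\sum_\ell\rho_{\lambda,\tau}(\gamma_\ell),\tag{4.1}$$

where $\rho_{\lambda,\tau}$ is SCAD ($\tau>2$), MCP ($\tau>1$) or capped $\ell_1$ ($\tau>1/2$), with $\tau$ fixed. These penalties have slope $\lambda$ at zero and satisfy

$$\max\big\{\lambda|t|-t^2/2,\ \tfrac12\min(\lambda|t|,\lambda^2)\big\}\le\rho_{\lambda,\tau}(t)\le(\tau+1)\lambda^2\mathbf 1\{t\ne0\}.\tag{4.2}$$

**Proposition 5** *(i) Under (3.1), for every $h$ and every $f\in\mathcal B$, a global minimizer of (4.1) has risk at most $C(\log n/n)^{2s/(2s+1)}$.*

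*(ii) Let $b>0$. There are $h\in\mathcal D_b$ and $f\in\mathcal B$, depending on $n$, with the following property. For any $K$, any $\eta>0$ and any $\lambda\ge1+\sqrt{\eta^2+2\log K}$, with probability at least $1-2e^{-\eta^2/2}-o(1)$:*

- *zero is a strict local minimizer of (4.1);*
- *zero is a fixed point of the composite gradient and orthogonalizing EM (OEM) iterations for (4.1);*
- *the mean squared error of the zero fit is at least $c\,n^{-2\alpha/(2\alpha+1)}$.*

Part (i) is a benchmark obtained by known arguments (Birgé and Massart 2000; Zhang and Zhang 2012). Together with Sect. 3, it shows that in the sparse zone nonconvexity gains a power of $n$ over all of $\mathcal P$. Part (ii) shows that the good starting point assumed by Amato et al. cannot be replaced by zero in a bound that is uniform over $\mathcal D_b$.

## 5 Conclusions and discussion

For sign-invariant convex penalties, the absence of holes improves the attainable exponent when $p<1$. It restores the minimax exponent only when $s\ge2/p-1$. Up to logarithms, no grouped, ordered or tree-structured member of the class improves on a Lasso with capped weights in the worst case.

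The results concern squared loss and Gaussian noise, and the powers of $\log n$ have not been optimized. Robust losses are not covered. Neither are weights computed from the responses, as in the adaptive Lasso, beyond the selection allowed in Proposition 3.

## Appendix: Technical proofs

Functions are identified with their vectors of values at the design points, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. We drop the bold type. The concentration inequalities used below are in Boucheron et al. (2013).

Write $u(y)=W\hat\gamma$ for the fit in (2.1). Optimality means that $W^\top(y-u(y))\in\partial P(\hat\gamma)$. Monotonicity of $\partial P$ shows that $u$ is uniquely defined, and that $u$ and $y\mapsto y-u(y)$ are 1-Lipschitz. Put $c_0=10^{-4}$.

### Three lemmas

**Lemma 1** *Let $W$ be any fixed matrix and let $P$ be as in Sect. 2.2. Let $U_1,\dots,U_\nu$ be mutually orthogonal subspaces of $\mathbb R^n$ of dimension at most $d$, where $d\ge1$. Suppose that their projectors satisfy $\mathbb E\|\Pi_au(\varepsilon)\|^2\le c_0$ for every $a$. Fix $f\in\mathbb R^n$ and put $e=\|u(f+\varepsilon)-f\|$.*

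*With probability at least $0.9$ there is a set $G$ of at least $3\nu/4$ indices such that every minimizer $\hat\gamma$ for $y=f+\varepsilon$ satisfies*

$$\sum_{a\in G}\ \sum_{\ell:\,W_\ell\in U_a}\|W_\ell\|\,|\hat\gamma_\ell|\le C\big\{\|f\|^2+\sqrt{\nu d}\,(e+\sqrt\nu)\big\},$$

*where $C$ is an absolute constant.*

*Proof* Let $\Pi=\sum\Pi_a$ and let $\xi$ be an independent copy of $\varepsilon$. The vector $\varepsilon'=(I-\Pi)\varepsilon+\Pi\xi$ is standard Gaussian. Let $\gamma'$ be a minimizer for the data $\varepsilon'$, and put

$$u=u(y),\qquad u'=u(\varepsilon'),\qquad z=W^\top(y-u),\qquad z'=W^\top(\varepsilon'-u').$$

Obtain $\tilde\gamma$ from $\hat\gamma$ by changing the sign of each coordinate with $z'_\ell\hat\gamma_\ell<0$. Then

$$P(\hat\gamma)=P(\tilde\gamma)\ge P(\gamma')+\langle z',\tilde\gamma-\gamma'\rangle,\qquad P(\gamma')\ge P(\hat\gamma)+\langle z,\gamma'-\hat\gamma\rangle .$$

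Add these inequalities and write $\zeta=\Pi(\varepsilon-\xi)$. This gives

$$\begin{aligned}2\sum_\ell(-z'_\ell\hat\gamma_\ell)_+&\le\langle z-z',\hat\gamma-\gamma'\rangle=\langle f+\zeta-(u-u'),\,u-u'\rangle\\&\le\tfrac14\|f\|^2+\langle\zeta,f\rangle+\|\zeta\|\,(e+\|\Pi u'\|).\end{aligned}\tag{A.1}$$

Let $t_a=\mathbb E(\|\Pi_au'\|^2\mid\varepsilon)$. By Markov's inequality, with probability at least $0.9$,

$$\sum_at_a\le\nu/320,\qquad\|\Pi\varepsilon\|^2\le100\nu d,\qquad|\langle\Pi\varepsilon,f\rangle|\le10\|f\|.$$

Fix such an $\varepsilon$ and a minimizer $\hat\gamma$. The set $G=\{a:t_a\le1/80\}$ has at least $3\nu/4$ elements.

Let $a\in G$ and $0\ne W_\ell\in U_a$. Then $z'_\ell=\langle W_\ell,\xi\rangle-\langle W_\ell,\Pi_au'\rangle$. If $\hat\gamma_\ell\ne0$, the event $\operatorname{sgn}(\hat\gamma_\ell)\langle W_\ell,\xi\rangle\le-\|W_\ell\|$ has conditional probability above $0.15$. The event $\|\Pi_au'\|>1/2$ has conditional probability at most $0.05$. Hence

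$$\mathbb E\{2(-z'_\ell\hat\gamma_\ell)_+\mid\varepsilon\}\ge0.1\,\|W_\ell\|\,|\hat\gamma_\ell|.$$

The conditional mean of the right side of (A.1) is at most

$$\tfrac14\|f\|^2+10\|f\|+\sqrt{101\nu d}\,(e+\sqrt\nu).$$

Since $2\|f\|\le\|f\|^2+1$, the lemma follows. ∎

If $h\ge\beta>0$, we can generate each $x_i$ from the uniform law with probability $\beta$, and otherwise from the density proportional to $h-\beta$. Points of the first kind are called *background points*. We write $\langle\cdot,\cdot\rangle_0$ and $\|\cdot\|_0$ for sums over these points. The constant basis function is counted as having level $0$.

**Lemma 2** *Let $\mathcal X$ be a fixed family of at most $n^2$ functions, all bounded by a constant. With probability at least $1-n^{-2}$, the following hold for all $\chi,\chi'\in\mathcal X$, with $C$ independent of $\beta$.*

*(a) $\big|\langle\chi,\chi'\rangle_0-n\beta\int\chi\chi'\big|\le C\big\{(n\beta\,|\operatorname{supp}\chi|\log n)^{1/2}+\log n\big\}$.*

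*(b) For every basis function $\psi_\ell$, of any level $j$, with $\int\chi\psi_\ell=0$,*

$$|\langle\chi,\psi_\ell\rangle_0|\le C\sqrt{\log n}\,\min\big\{\|\psi_\ell\|_0,\ (n+2^j\log n)^{1/2}\big\}.$$

*Proof* Part (a) is Bernstein's inequality with a union bound.

For (b), put $\tilde\psi=2^{-j/2}\psi_\ell$ and $N_j=n\beta2^{-j}$. The function $\tilde\psi$ is bounded by a constant and supported on an arc of length at most $D2^{-j}$. Let $C_1$ be a large constant.

At most $2n$ basis functions have $N_j\ge C_1\log n$. For all of them, Bernstein's inequality gives $\|\tilde\psi\|_0^2\ge N_j/2$ and $|\langle\chi,\tilde\psi\rangle_0|\le C\sqrt{N_j\log n}$. This yields both bounds.

A covering argument and Chernoff's bound show that every arc of length $DC_1\log n/(n\beta)$ contains at most $C\log n$ background points. For the remaining basis functions we thus have $\|\tilde\psi\|_0^2\le C\log n$ and, by Cauchy–Schwarz, $|\langle\chi,\tilde\psi\rangle_0|\le C\sqrt{\log n}\,\|\tilde\psi\|_0$. ∎

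We next describe the unfavourable designs. Fix $t_0$ with $\psi(t_0)>0$. Fix a bounded function $g$, supported in $[0,D]$ and vanishing near $t_0$, with $\int g\psi>0$. It can be taken infinitely differentiable, or equal to the indicator of an interval.

A *cell* of level $j$ is an interval $I_a=2^{-j}[k_a-D,\,k_a+2D]\subset(0,1)$, with $k_a$ an integer. Its *core* is its middle third, and its *anchor* is $2^{-j}(k_a+t_0)$.

A density $h\ge\beta$ is *$(j,m,\beta,\omega)$-clustered* if there are $m$ disjoint cells of level $j$ with the following property. On each cell, $h-\beta$ has mass at least $\omega$ and vanishes farther than $n^{-4}$ from the anchor. For a set $\mathcal A$ of these cells and $A>0$, put

$$f_{\mathcal A}(x)=A\sum_{a\in\mathcal A}g(2^jx-k_a),\qquad N=n\beta2^{-j},\qquad\mathcal E=A^2N.$$

Given the design and the penalty, call a cell *quiet* if $\mathbb E_\varepsilon\sum_{x_i\in I_a}u(\varepsilon)_i^2\le c_0$.

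**Lemma 3** *There is $c_1\in(0,1)$, depending only on the wavelet, $t_0$ and $g$, with the following property. Suppose that $h$ is $(j,m,\beta,\omega)$-clustered and*

$$\frac{\log n}{c_1}\le\mathcal E\le c_1\min\Big\{\frac N{\log n},\ \frac{n\omega}N\Big\}.\tag{A.2}$$

*(i) On a set of designs of probability at least $3/4$, the following holds for every $J$, every $P$ and every set $\mathcal A$ of $\nu$ cells. We have $\|f_{\mathcal A}\|^2\le C\nu\mathcal E$. If at least half of the cells in $\mathcal A$ are quiet, then*

$$\mathbb P_\varepsilon\big\{\|u(f_{\mathcal A}+\varepsilon)-f_{\mathcal A}\|^2\ge c\,\nu\mathcal E/\log n\big\}\ge0.8 .$$

*(ii) If $1\le\nu\le m$, $\hat f\in\mathcal P$ and $nR_n(\hat f,0;h)\le c_0m/32$, then*

$$\max_{|\mathcal A|=\nu}nR_n(\hat f,f_{\mathcal A};h)\ge c\,\nu\mathcal E/\log n.$$

*Proof* The constants $c,C$ in this proof do not depend on $c_1$. Condition (A.2) implies $n\omega\ge N\ge\log^2n$, and hence $m\le2^j\le n$.

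*Step 1: the design event.* Fix an $L^2$-orthonormal basis $(\varphi_i)$ of the finite-dimensional space spanned by the functions $\phi(\cdot-k)\mathbf 1_{[0,D]}$, $k\in\mathbb Z$. Each $\varphi_i$ is bounded and orthogonal to $\psi$. A subscript $a$ will denote composition with $x\mapsto2^jx-k_a$.

Apply Lemma 2 to the functions $\mathbf 1_{I_a}$, $\psi_a$, $g_a$ and $\varphi_{i,a}$. For every $a$:

- the cell contains at most $CN$ background points;
- $\langle\psi_a,g_a\rangle_0\ge cN$;
- the background Gram matrix of the $\varphi_{i,a}$ is at least $(N/2)I$;
- $|\langle\psi_a,\varphi_{i,a}\rangle_0|\le C\sqrt{N\log n}$.

With probability tending to one, each cell also contains at least $n\omega/2$ other points, called its *cluster*, and no background point lies within $n^{-3}$ of an anchor. We work on the intersection of these events.

On the cluster, $g_a=0$ and $\psi_a\ge\psi(t_0)/2$. Hence $\|f_{\mathcal A}\|^2\le C\nu\mathcal E$ and $\|\psi_a\|^2\ge cn\omega$.

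*Step 2: test vectors.* Restrict $\psi_a$ and the $\varphi_{i,a}$ to the background points, setting their other entries to zero. Let $\pi_a$ be the projection of the restricted $\psi_a$ on the span of the restricted $\varphi_{i,a}$, and let $v_a$ be the residual. Step 1 gives $\|\pi_a\|^2\le C\log n$. Therefore

$$\|v_a\|^2\le CN,\qquad\langle v_a,f_{\mathcal A}\rangle\ge cAN=c\sqrt{\mathcal EN}\quad(a\in\mathcal A).\tag{A.3}$$

The vector $v_a$ is supported on the background points of the core. On the core, every element of $V_j$ is a combination of the $\varphi_{i,a}$. So $v_a$ is orthogonal to all columns of level below $j$.

Let $\ell_a$ be the index $(j,k_a)$. Lemma 2(b) with the bound on $\pi_a$ gives the first inequality below, and the bound on $\|\psi_a\|$ gives the second:

$$|\langle v_a,W_\ell\rangle|\le C\sqrt{\log n}\,\|W_\ell\|\quad(\ell\ne\ell_a),\qquad|\langle v_a,W_{\ell_a}\rangle|\le\frac{CN}{\sqrt{n\omega}}\|W_{\ell_a}\|.\tag{A.4}$$

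*Step 3: local subspaces.* Let $U_a$ be the span of the columns with $\langle v_a,W_\ell\rangle\ne0$. Each such column has level at least $j$ and is nonzero at a background point of the core. It is therefore supported in $I_a$, and the $U_a$ are mutually orthogonal.

Those of these columns that vanish on the cluster span at most $CN$ dimensions. Each of the others has a support that meets the cluster and has length at least $n^{-3}/2$. This leaves $O(\log n)$ possible levels, with $O(1)$ columns at each. Thus $\dim U_a\le CN$, whatever the value of $J$.

*Step 4: proof of (i).* Write $f=f_{\mathcal A}$, $u=u(f+\varepsilon)$ and $e=\|u-f\|$. Apply Lemma 1 to the quiet cells of $\mathcal A$ twice: once with the lines spanned by the $\psi_a$, and once with the $U_a$. With probability at least $0.8$, both conclusions hold for a common set $G$ of at least $\nu/4$ cells.

Put $v=\sum_{a\in G}v_a$. Expanding $u=\sum\hat\gamma_\ell W_\ell$ and using (A.4), we obtain

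$$|\langle v,u\rangle|\le\frac{CN}{\sqrt{n\omega}}\big(\nu\mathcal E+\sqrt\nu\,e+\nu\big)+C\sqrt{\log n}\,\big(\nu\mathcal E+\sqrt{\nu N}\,e+\nu\sqrt N\big).$$

On the other hand, (A.3) gives $\langle v,u\rangle\ge c\nu\sqrt{\mathcal EN}-C\sqrt{\nu N}\,e$. Divide by $\nu\sqrt N$ and use $N\le n\omega$:

$$c\sqrt{\mathcal E}\le C\sqrt{\mathcal E}\,\Big\{\sqrt{\frac{\mathcal EN}{n\omega}}+\sqrt{\frac{\mathcal E\log n}N}+\sqrt{\frac{\log n}{\mathcal E}}\Big\}+Ce\sqrt{\frac{\log n}\nu}.$$

By (A.2), the term in braces is at most $3\sqrt{c_1}$. For small $c_1$ this proves (i).

*Step 5: proof of (ii).* By Markov's inequality, $\mathbb E_\varepsilon\|u(\varepsilon)\|^2\le c_0m/16$ on a set of designs of probability at least $1/2$. For such a design, at most $m/16$ cells are not quiet. If $\mathcal A$ is a uniformly random set of $\nu$ cells, a union bound gives

$$\mathbb P\{\text{more than half of }\mathcal A\text{ is not quiet}\}\le2^\nu16^{-\nu/2}=2^{-\nu}.\tag{A.5}$$

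Thus (i) applies with probability at least $1/8$ over the design and $\mathcal A$. Averaging proves (ii). ∎

### Proof of Proposition 1

Take $g$ infinitely differentiable. We first show that, if $|\mathcal A|=\nu$,

$$\|f_{\mathcal A}\|_{\mathcal B^s_{p,q}}\le CZ,\qquad Z=A\nu^{1/p}2^{j(\alpha-1/2)}.\tag{A.6}$$

At a level $i\ge j$, at most $C\nu2^{i-j}$ coefficients are nonzero. By the vanishing moments, each is at most $CA2^{-i/2}2^{-(i-j)r}$. Hence $2^{i\alpha}\|\gamma_{i\cdot}\|_p\le CZ2^{-(i-j)(r-s)}$.

At a level $i<j$, a basis function meeting $t_k$ bumps has a coefficient of size at most $CA2^{i/2-j}t_k$. The integers $t_k$ satisfy $\sum t_k\le C\nu$ and $t_k\le C2^{j-i}$. As $p\le2$, this gives $\|t\|_p\le C\nu^{1/p}2^{(j-i)/2}$, and so $2^{i\alpha}\|\gamma_{i\cdot}\|_p\le CZ2^{-(j-i)\alpha}$. Summing over the levels proves (A.6).

Write $T=T(m)$, so that $T\ge m_*\ge m\log^3n$. Choose the parameters as follows:

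- $\nu=1$ in the sparse zone, and $\nu=m$ otherwise;
- $\beta=b$ if $b>0$, and $\beta=\nu/T$ if $b=0$;
- $j$ is the least integer with $2^j\ge5D\beta mT/\nu$.

Then $2^j\ge5Dm$, so $m$ disjoint cells fit in $(0,1)$. Let $h$ be $\beta$ plus a continuous peak of mass $\omega=(1-\beta)/m$ within $n^{-4}$ of each anchor. This density lies in $\mathcal D_b$. Substituting the definition of $T$ in each of the four cases gives

$$\frac{n\omega}N\asymp\frac{2^j}{m\beta}\asymp\frac T\nu,\qquad2^{j(2\alpha+1)}\asymp n\beta^2m\,\nu^{-2/p}.$$

Choose $A$ so that $\mathcal E=\delta T/(\nu\log n)$, where $\delta$ is a small constant. Then $\mathcal E\ge\delta\log^2n$ and

$$A^2=\frac{\mathcal E}N\asymp\frac{\delta\,\nu^{-2/p}\,2^{-j(2\alpha-1)}}{\log n}.$$

Hence (A.2) holds, and $f_{\mathcal A}\in\mathcal B$ by (A.6). Lemma 3(ii) completes the proof. ∎

### Proof of Proposition 2

Let $\gamma^\circ$ be the true coefficients of the levels below $J$, and put $\Delta=\hat\gamma-\gamma^\circ$. By (3.1), $\|f-W\gamma^\circ\|\le C$.

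Bounded overlap of the supports gives, for every design,

$$\sum_k\|W_{jk}\|^2\le Cn2^j.\tag{A.7}$$

So at most $Cm$ weights are capped at each level, and the set $F=\{\ell:w_\ell<\|W_\ell\|\}$ has at most $Cm\log n$ elements. As in Dalalyan et al. (2017), we split the noise using the projector $\Pi_F$ on the span of these columns. With probability at least $1-n^{-2}$, we have $|\langle(I-\Pi_F)\varepsilon,W_\ell\rangle|\le\lambda w_\ell/2$ for every $\ell$.

On this event, compare the objective at $\hat\gamma$ and at $\gamma^\circ$. For any index set $S$,

$$\begin{aligned}\tfrac12\|W\Delta\|^2\le{}&\big(\|\Pi_F\varepsilon\|+\|f-W\gamma^\circ\|\big)\|W\Delta\|+2\lambda\sum_{S^c}w_\ell|\gamma^\circ_\ell|\\&+\frac{3\lambda}2\sum_Sw_\ell|\Delta_\ell|-\frac\lambda2\sum_{S^c}w_\ell|\Delta_\ell|.\end{aligned}\tag{A.8}$$

Comparison with $\gamma=0$ always gives $\|W\hat\gamma-f\|\le\|f\|+2\|\varepsilon\|$. By Cauchy–Schwarz, events of probability $O(n^{-2})$ therefore contribute $O(1/n)$ to the risk. Since $\mathbb E_\varepsilon\|\Pi_F\varepsilon\|^2\le|F|$, taking $S=\emptyset$ proves the bound for $f=0$.

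For $f\in\mathcal B$ we have

$$\sum_kw_{jk}|\gamma^\circ_{jk}|\le C\sqrt n\;m^{-\min(1,\,2/p-1)/2}\;2^{-j(\alpha-1/2)}.\tag{A.9}$$

For $p\le1$ this follows from the cap and $\|\cdot\|_1\le\|\cdot\|_p$. For $p>1$ it follows from Hölder's inequality, since the cap and (A.7) give $\sum_kw_{jk}^{p'}\le Cm(n2^j/m)^{p'/2}$ for the conjugate exponent $p'\ge2$.

If $b=0$, the sum of (A.9) over $2^j\ge m$ is at most $CT(m)$. Then (A.8) with $S=\emptyset$ finishes the proof.

Suppose now that $b>0$, and write $T=T(m)$. Let $T_1=(nm)^{1/(2\alpha+1)}$ if $p\le1$, and $T_1=T$ otherwise. Let $J_1$ be the least integer with $2^{J_1}\ge T_1$. Since $\theta\ge1$ when $p\le1$,

$$2^{J_1}\ge T\ge m,\qquad2^{J_1}T\le2n^{2/(2\alpha+1)}.\tag{A.10}$$

Call the levels below $J_1$ *coarse* and the others *fine*. Put

$$Q=\sum_{\text{coarse}}\min\big(w_\ell|\gamma_\ell^\circ|,\ w_\ell^2/n\big)+\sum_{\text{fine}}w_\ell|\gamma^\circ_\ell|.$$

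We claim that $Q\le CT\log n$. The fine part is at most $CT$ by (A.9). A coarse level contributes at most $C2^j$ by (A.7), which settles the case $p>1$.

For $p\le1$, the inequality $\min(x,y)\le x^py^{1-p}$ also bounds the contribution of level $j$ by

$$Cn^{p/2}m^{p/2-1}2^{j(1-p/2-\alpha p)}.$$

If $\theta=2\alpha$, this bound is nondecreasing in $j$ and equals $CT$ at $2^j=T_1$. Otherwise it is decreasing and equals $CT$ at $2^j=T$, and we use $C2^j$ below that level. Each coarse level thus contributes at most $CT$, which proves the claim.

Let $S$ be the set of coarse indices with $|\gamma^\circ_\ell|>w_\ell/n$. Then $\sum_Sw_\ell^2\le nQ$ and $\sum_{S^c}w_\ell|\gamma^\circ_\ell|\le Q$.

Apply Lemma 2 with $\beta=b$ to the functions $\chi_k=2^{-J_1/2}\phi_{J_1k}$. Each overlaps only $O(1)$ others, so part (a) and (A.10) give $\|v\|_0^2\ge(nb/2)\|v\|_{L^2}^2$ on $V_{J_1}$. There is therefore $v\in V_{J_1}$ with

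$$\langle v,\psi_\ell\rangle_0=w_\ell\operatorname{sgn}(\Delta_\ell)\mathbf 1\{\ell\in S\}\quad\text{for all coarse }\ell,$$

and it satisfies $\|v\|_0^2\le CQ$ and $\|v\|_{L^2}^2\le CQ/n$.

The coefficients of $v$ on the $\chi_k$ are at most $C(2^{J_1}Q/n)^{1/2}$. A fine wavelet is orthogonal to every $\chi_k$ and meets only $O(1)$ of them. At fine levels, $n+2^j\log n\le2n2^j/m$, because $m\le\min(2^j,\sqrt n)$. Lemma 2(b), (A.10) and $\alpha>1/2$ now give

$$|\langle v,\psi_\ell\rangle_0|\le C\big(2^{J_1}Q\log n/n\big)^{1/2}w_\ell\le w_\ell/3\quad\text{for all fine }\ell.$$

Expanding $\langle v,W\Delta\rangle_0$, we conclude that

$$\sum_Sw_\ell|\Delta_\ell|\le C\sqrt Q\,\|W\Delta\|+\tfrac13\sum_{S^c}w_\ell|\Delta_\ell|.$$

Insert this in (A.8). It follows that $\|W\Delta\|^2\le C(\|\Pi_F\varepsilon\|^2+1+\lambda^2Q)$, and the expectation of the right side is at most $CT\log^2n$. ∎

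### Proof of Proposition 3

Use the density from the proof of Proposition 1 with $m=\lfloor m_*/\log^3n\rfloor$. This time take

$$\nu=\lceil\kappa\log_2n\rceil+1,\qquad\mathcal E=m(\log n)^{-2/p}.$$

The earlier value of $\mathcal E$, for one bump, was at least $\delta m\log^2n$. This exceeds the present $\nu^{2/p}\mathcal E$. Since also $m$ grows polynomially, (A.2) still holds, and $f_{\mathcal A}\in\mathcal B$ by (A.6).

Fix a design in the event of Lemma 3(i), and let $\mathcal A$ be uniformly random. Put $e_l=\|u_l(f_{\mathcal A}+\varepsilon)-f_{\mathcal A}\|$.

Consider first the indices $l$ with $\mathbb E_\varepsilon\|u_l(\varepsilon)\|^2\le c_0m/16$. By (A.5), with probability at least $1-L2^{-\nu}\ge1/2$, the set $\mathcal A$ is at least half quiet for all of them. Lemma 3(i) then gives $\mathbb E_\varepsilon e_l\ge c\sqrt{\mathcal E}$.

For the other indices, the Lipschitz property of $y-u_l(y)$ gives $e_l\ge\|u_l(\varepsilon)\|-\|f_{\mathcal A}\|$. The variable $\|u_l(\varepsilon)\|$ is a 1-Lipschitz function of $\varepsilon$, so its variance is at most one. As $\|f_{\mathcal A}\|^2\le C\nu\mathcal E=o(m)$, we get $\mathbb E_\varepsilon e_l\ge c\sqrt m\ge c\sqrt{\mathcal E}$.

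Each $e_l$ is also 1-Lipschitz in $\varepsilon$, as noted by Bellec and Tsybakov (2017). Gaussian concentration yields

$$\mathbb E_\varepsilon\min_le_l\ge c\sqrt{\mathcal E}-\sqrt{2\log L}\ge\tfrac c2\sqrt{\mathcal E}.$$

Apply Jensen's inequality and average over the design and $\mathcal A$. ∎

### Proof of Proposition 4

For every large $j$, place $m_j=\lfloor2^{j/2}\rfloor$ disjoint cells of level $j$ in the interval $(1/(j+1),1/j)$. At each of their anchors, add to the constant $b$ a continuous peak of half-width $2^{-j^2}$ and mass $\omega_j=c_2/(j^2m_j)$. Choose $c_2$ so that the resulting function $h$ integrates to one.

Given $n$, choose $j$ with $2^{j(2\alpha+1/2)}\asymp n$. Then $h$ is $(j,m_j,b,\omega_j)$-clustered. With $\mathcal E=2^{j/2}/j^3$,

$$\frac{n\omega_j}N\asymp\frac{2^{j/2}}{j^2},\qquad A^2=\frac{\mathcal E}N\asymp\frac{2^{-j(2\alpha-1)}}{j^3}.$$

So (A.2) holds, and single smooth bumps lie in $\mathcal B$ by (A.6). By Lemma 3(ii) with $\nu=1$, the risk at zero or at one of these bumps is at least

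$$\frac cn\min\Big(m_j,\frac{\mathcal E}{\log n}\Big)\asymp n^{-4\alpha/(4\alpha+1)}(\log n)^{-4}.$$

For the second assertion, take $g$ to be the indicator of an interval and repeat the calculation with $1/2$ in place of $\alpha$. Then $A\le1$, and (A.6) is not needed. ∎

### Proof of Proposition 5

(i) Choose $2^{j_0}\asymp(n/\log n)^{1/(2s+1)}$ and $0<\delta<p(\alpha-1/2)$. Following Birgé and Massart (2000), keep all coefficients of $f$ up to level $j_0$, and the $\lfloor2^{j_0-\delta(j-j_0)}\rfloor$ largest at each level $j>j_0$. A discarded coefficient is at most $M2^{-j\alpha}2^{-(j_0-\delta(j-j_0))/p}$. The uniform error is therefore at most $C2^{-j_0s}$.

Delete also the levels $j\ge J$ and rescale to the normalized columns. We obtain a vector $\gamma^\circ$, with support $S$, such that $|S|\le C2^{j_0}$ and $\|f-W\gamma^\circ\|^2\le C2^{j_0}\log n$.

Let $\Lambda=2+3\log(2Kn^2)\le\lambda^2/4$. The bound $\mathbb P(\chi_d^2>2d+3x)\le e^{-x}$ and a union bound show that, with probability at least $1-n^{-2}$, every set $F$ of columns satisfies $\|\Pi_F\varepsilon\|^2\le\Lambda|F|$.

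Put $\Delta=\hat\gamma-\gamma^\circ$ and $Q=\sum\min(\lambda|\hat\gamma_\ell|,\lambda^2)$. We use Maurey's sampling argument. Round each coordinate with $|\hat\gamma_\ell|<\lambda$, independently and without bias, to $0$ or $\lambda\operatorname{sgn}\hat\gamma_\ell$. The rounded vector $\tilde\gamma$ satisfies

$$\mathbb E\,|\operatorname{supp}\tilde\gamma|=Q/\lambda^2,\qquad\mathbb E\|W(\tilde\gamma-\gamma^\circ)\|^2\le\|W\Delta\|^2+Q,$$

where the expectations are over the rounding. By Cauchy–Schwarz,

$$\langle\varepsilon,W\Delta\rangle\le\big\{\Lambda(|S|+Q/\lambda^2)\,(\|W\Delta\|^2+Q)\big\}^{1/2}\le\Lambda|S|+\tfrac12Q+\tfrac14\|W\Delta\|^2.$$

Global optimality and (4.2) give

$$\tfrac12\|W\Delta\|^2+\tfrac12Q\le\langle\varepsilon+f-W\gamma^\circ,W\Delta\rangle+(\tau+1)\lambda^2|S|.$$

Together these imply $\|W\Delta\|^2\le C2^{j_0}\log n$. The exceptional event is treated as in Proposition 2.

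(ii) Let $O$ be an open interval on which $\psi>0$. The space $L^2(O)$ is infinite-dimensional, and only finitely many translates of $\phi$ meet $O$. So some other wavelet $\bar\psi=\psi(2^i\cdot-l)$, $i\ge0$, is nonzero at a point $t_0\in O$. Put $g=\psi-\{\psi(t_0)/\bar\psi(t_0)\}\bar\psi$, so that $g(t_0)=0$.

Take one cell of level $j$ with $2^j\asymp n^{1/(2\alpha+1)}$. Let

$$f(x)=Ag(2^jx-k_1),\qquad A=\delta2^{-j(\alpha-1/2)},\qquad N=nb2^{-j}.$$

This function is a combination of two basis wavelets, and it lies in $\mathcal B$ for small $\delta$.

Let $h$ be $b$ plus a continuous peak of mass $1-b$ at the anchor. Make the peak so narrow that, on it, $|f|\le A/n$ and both wavelets keep at least half of their absolute values at the anchor. With probability $1-o(1)$, the peak contains at least $cn$ points and the conclusions of Lemma 2 hold for $f/A$ and the indicator of the cell. Then

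$$\|f\|^2\ge cA^2N\ge c\,\delta^2n^{1/(2\alpha+1)}.$$

The peak contributes at most $A/\sqrt n$ to the inner product of $f$ with any unit column. For the two wavelets that make up $f$, the background contributes at most $CAN/\sqrt n\le C\delta$. For every other column it contributes at most $CA\sqrt{\log n}=o(1)$, by Lemma 2(b). Hence $\|W^\top f\|_\infty<1$ for small $\delta$. A Gaussian union bound gives $\|W^\top y\|_\infty<\lambda$ with the stated probability.

On this event, zero is a strict local minimizer, because $\rho_{\lambda,\tau}(t)\ge\lambda|t|-t^2/2$. A composite gradient step from zero soft-thresholds a multiple of $W^\top y$ at the same multiple of $\lambda$, so it returns zero.

An OEM step from zero minimizes, in each coordinate, $dt^2/2-t\langle W_\ell,y\rangle+\rho_{\lambda,\tau}(t)$, where $d\ge\|W\|_{\rm op}^2\ge1$. By (4.2), this expression is positive for $t\ne0$. So this step also returns zero. ∎
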